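# If Double Spending Is Rare, ζ-uple Spending Is Exponentially Rare on Every Network with Independently Isolated Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A colluding majority can spend a coin once for each group of honest players that it cuts off and can form a quorum with. Naderi and Gramoli argue that a small stake still deters it, because creating $\zeta$ such groups is exponentially unlikely. Their argument treats the network as a disk.

We prove exponential decay on every topology, with any number of players and relays. We assume that the coalition is fixed in advance, that it isolates each link independently, and that the remaining links deliver messages within a known delay. Let $u$ be the probability that the honest players get disconnected. If $u<10^{-3}$, they fall into at least $\zeta$ groups with probability at most $(300u/\zeta)^{\zeta/3}$, and into at least three with probability $O(u^{6/5})$. The disk's exponent $\zeta/2$ is false in general. With a standard waiting rule, the same bounds hold for spending a coin $\zeta$ times, whatever the size of the coalition. This gives stake requirements that depend on the network only through $u$.

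## 1 Introduction

A blockchain on an open network cannot rely on every message arriving in time. Partially synchronous protocols [2] cope with this when at most $t<n/3$ of their $n$ players misbehave. They give much weaker guarantees against a colluding majority. With only $t+1$ honest players, a coalition that controls all delays can show each of them a different chain and spend one coin $t+1$ times.

Naderi and Gramoli [1] observe that controlling delays is difficult. They represent the network as a disk, which has to be cut along $\zeta$ radii to obtain $\zeta$ branches. The cuts succeed independently, so a Chernoff bound shows that this *$\zeta$-uple spending* is exponentially rare. They conclude that the ratio of stake to liquidity need only exceed the probability of a double spend.

Real networks are not disks. Players communicate through shared routers and gateways, in a topology that the protocol designer does not know. The designer may have an estimate of how rarely the network splits at all. That estimate says little about the stake if the rare splits can leave hundreds of pieces. So we ask whether rare double spending *implies* that $\zeta$-uple spending is exponentially rare.

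**Contributions.** We show that it does whenever links are isolated independently. Let $N$ be the number of groups into which the honest players are split, and let $u=\Pr[N\ge2]$. On every finite network, with arbitrary relays and link probabilities,
$$\Pr[N\ge\zeta]\le(1000\,u)^{\zeta/3}\qquad\text{for all }\zeta\ge2 .$$
For $u<10^{-3}$ the bound improves to $(300u/\zeta)^{\zeta/3}$, and $\Pr[N\ge3]=O(u^{6/5})$. No constant depends on the network or on the number of players. The exponent is optimal within a factor $3/2$: it cannot exceed $0.492\,\zeta$ for any $\zeta\ge3$.

These are statements about bond percolation with an arbitrary set of terminals. The classical bounds on the number of components [9, 10] are in terms of the size and minimum cut of the whole graph, and one badly connected relay makes them vacuous. Our proof uses a new entropy inequality for the partition of the terminals.

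Section 2 sets up the model and Section 3 states the problem. Section 4 relates branches to the partition of the network. Section 5 gives the main theorem and its consequences for the stake, which Section 6 evaluates. Sections 7 and 8 discuss earlier work and limitations. The proofs are in the appendices.

## 2 Model

There are $n>3t$ players. A nonempty set $H$ of them is honest. The others, whether rational or Byzantine, form one coalition. Signatures are unforgeable. A protocol is *live* if, whenever at most $t$ players deviate, a valid payment that is submitted to all the others as the only transaction is eventually accepted by them.

**Network.** The network is a finite undirected multigraph. Its vertices are the honest players and any number of *relays*, which forward messages faithfully. Machines of the coalition are not part of this graph.

**Adversary.** Each link $e$ is *isolated* with probability $p_e\in(0,1)$, independently of the other links, and is *timely* otherwise. The outcome is drawn once, after the coalition is fixed, so $p_e$ accounts for all attempts on $e$.

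An *island* is a maximal set of honest players connected by timely links, possibly through relays. Messages within an island always arrive within a known delay $\Delta$. The adversary may hold any other message until $\Delta$ after the later of its sending time and an unknown Global Stabilization Time (GST). We write
$$N=\text{number of islands},\qquad u=\Pr[N\ge2],\qquad z=\mathbb E[2^N-2].$$

**Attack.** Two chains *conflict* if neither is a prefix of the other. An execution has $\zeta$ *branches* if $\zeta$ is the largest number of pairwise conflicting chains accepted by honest players. This count covers all indices of the chain.

**Stake and liquidity.** Let $\ell$ be the liquidity of the coalition. Let $s$ be the total stake of $n-2t$ players, which stays locked until it can be slashed. As in [1], a fork into $j$ branches can multiply the liquidity by up to $j$. Thus $\zeta$ branches gain at most $(\zeta-1)\ell$ without reinvestment. If gains are reinvested at successive forks, they gain at most $(2^{\zeta-1}-1)\ell$, since $j\le2^{j-1}$.

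## 3 The Problem of Bounding ζ-uple Spending on an Unknown Network

Our goal is to bound $\Pr[N\ge\zeta]$ in terms of $u$ and $\zeta$ alone.

A disk with $m$ radii is a ring with $m$ links. As the isolation probability $p$ tends to $0$, it has $u=\Theta(p^2)$ and $\Pr[N\ge\zeta]=\Theta(u^{\zeta/2})$ for $2\le\zeta\le m$. One might hope that no network does worse, since each link borders at most two components. Relays defeat this hope.

**Theorem 1.** *For every $\zeta\ge3$ there are networks with arbitrarily small $u$ and $\Pr[N\ge\zeta]\ge u^{0.492\,\zeta}$.*

The proof is in Appendix A.

Some independence is also necessary. If all players communicate through one relay that fails as a whole with probability $u$, then all of them are separated with probability $u$. A solution must therefore show that no network of independent links, however large, can imitate such a relay.

## 4 Forward and Wait: One Branch per Island

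We first reduce the number of branches to $N$, using a known technique [5, 6, 7]. Take any partially synchronous blockchain that is safe and live with $t$ Byzantine players, and add two phases.

1. **Certification phase.** A player signs and broadcasts each chain that it commits, unless it has signed a conflicting one. A *certificate* consists of $n-t$ signatures on a chain.
2. **Waiting phase.** On first obtaining a certificate for a chain, a player forwards it to everyone and waits $2\Delta$. It then accepts the chain, unless it has seen a certificate for a conflicting one.

**Theorem 2.**

1. *This protocol is safe and live if at most $t$ players deviate. Against a coalition of any size, it has at most $N$ branches, and any fork eventually exposes $n-2t$ members of the coalition.*
2. *If $|H|=t+1$, then against any deterministic live protocol, a coalition that knows the islands can spend a coin $N$ times.*

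The proof is in Appendix B. For $n=3t+1$, the second case has the $\lfloor n/3\rfloor+1$ honest players targeted in [1]. There, $u$ is exactly the smallest double spending probability that a deterministic live protocol can guarantee.

## 5 Tolerating ζ-uple Spending on Every Topology

### 5.1 Why a rare split leaves few islands

The following is our main result. The constants in $O(\cdot)$ are absolute.

**Theorem 3.** *Consider any network with independently isolated links, and any integer $\zeta\ge2$.*

1. *$\Pr[N\ge\zeta]\le(e^2z/\zeta)^{\zeta/3}$.*
2. *If $u<10^{-3}$, then $z\le40u$, and hence $\Pr[N\ge\zeta]\le(300u/\zeta)^{\zeta/3}$.*
3. *If $u<10^{-3}$, then $\Pr[N\ge3]=O(u^{6/5})$ and $z/2=u+O(u^{6/5})$.*

The bound $(1000u)^{\zeta/3}$ follows, as it is trivial for $u\ge10^{-3}$.

The proof is in Appendix C. It tilts the law of the links so that many islands appear, and reveals links outward from the honest players. A potential measures how unlikely the separation of each island would be, taken alone, under the original law.

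Revealing a link lowers this potential in two ways. The island from which we explore accounts for at most the relative entropy of that step. By a correlation inequality, all the other islands together account for at most about twice as much, however many there are. The sum $1+2$ gives the exponent $\zeta/3$. No union bound over players is taken, so their number never appears.

### 5.2 Attacks without probing

The analysis of [1] weighs a certain loss of stake against an expected gain. This describes a coalition that forfeits $s$ before it learns which links it has isolated.

**Theorem 4.** *Let $u<10^{-3}$. Under the protocol of Section 4, the expected gain of the coalition, even with reinvestment, is at most $20u\ell$ and at most $(u+O(u^{6/5}))\ell$. If $|H|=t+1$, an expected gain of $u\ell$ is attainable against any deterministic live protocol.*

For such a coalition and $t+1$ honest players, the break-even ratio is therefore $s/\ell=u+O(u^{6/5})$ on every network.

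### 5.3 Attacks despite probing

A more careful coalition first finds the islands, and equivocates only if the gain exceeds $s$. A ratio below $1$ does not deter it, but the whole tail of $N$ now becomes useful.

**Theorem 5.** *Let $u<10^{-3}$. Under the protocol of Section 4, the probability that the islands allow a gain above $s$ is at most $(300u/j)^{j/3}$. Here $j=\lfloor s/\ell\rfloor+2$ without reinvestment, and $j=\lfloor\log_2(1+s/\ell)\rfloor+2$ with reinvestment.*

Both theorems are proved in Appendix D.

## 6 Analysis

Table 1 lists sufficient ratios $s/\ell$. The last two columns assume no reinvestment, and bound by $\varepsilon$ the probability that a profitable attack exists.

**Table 1.** Sufficient stake over liquidity, for any topology and any number of players.

| $u$ | Without probing | Probing, $\varepsilon=10^{-12}$ | Probing, $\varepsilon=10^{-30}$ |
|---|---|---|---|
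| $10^{-4}$ | $2\cdot10^{-3}$ | 12 | 28 |
| $10^{-6}$ | $2\cdot10^{-5}$ | 7 | 17 |
| $10^{-9}$ | $2\cdot10^{-8}$ | 3 | 10 |

Probing changes the requirement by orders of magnitude. Even so, a ratio of $O(\log(1/\varepsilon)/\log(1/u))$ suffices without reinvestment. By comparison, a coalition that controls every link and faces $t+1$ honest players profits whenever $s/\ell<t$.

## 7 Related Work

STAKE [1] is the source of our question and of the model of random isolation attacks. It builds on TRAP [3], which rewards colluders for betrayal. CoBRA [4] proves impossibility results for rational coalitions under partial synchrony and avoids them by assuming synchrony. Bezerra and Kuznetsov [8] determine how many times a coin can be spent in a given trust structure, for a worst-case network.

Granular synchrony [5] mixes timely and partially synchronous links, and characterizes the fixed patterns that allow consensus. Our model draws the pattern at random. Theorem 2 combines the waiting rule of [5, 6, 7] with the partition argument of [2], and we claim no new idea in it.

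The closest bounds to Theorem 3 come from all-terminal reliability. Building on Lomonosov and Polesskii [9], Karger [10] shows that if a minimum cut of a $v$-vertex graph fails with probability $v^{-2-\delta}$, then at least $\zeta$ components arise with probability below $v^{-\delta\zeta/2}$. Later work [11, 12] shows that the expected number of failed cuts approximates the disconnection probability below a threshold that depends on the graph. These results count every vertex as a terminal. Theorem 3 allows any set of terminals and has an absolute threshold. Its third part gives the corresponding approximation, since $z/2$ is the expected number of separated bipartitions of $H$.

For three terminals in an arbitrary graph, Gladkov and Zimin [15] and Gladkov [16] prove that independent links cannot imitate a failing vertex. Theorem 3 gives a power saving in the rare-failure regime, uniformly in the number of terminals.

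Our proof relies on a correlation inequality of van den Berg, Häggström and Kahn [13]. Kozma and Nitzan [14] used it to compare sums of conditional connection probabilities over disjoint sets of terminals, and Step 2 of Lemma 1 adapts that idea. Dewan and Muirhead [17] used relative entropy along explorations in percolation. Lemma 1 is in the spirit of Shearer's inequality [18], with random parts in place of fixed sets of coordinates.

## 8 Discussion and Conclusion

When links are isolated independently, one number controls the risk of multiple spending: the probability that the honest players are disconnected. The topology, the relays and the number of players do not enter the bound.

The result does not cover attacks that disable many links at once, or a coalition that chooses its members after seeing the timely links. Theorems 4 and 5 compare the total gain of the coalition with its total loss. They do not address recovery after a fork, or liveness when more than $t$ players deviate. The protocol does not prevent probing.

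We have not determined the best universal exponent, which lies between $\zeta/3$ and $0.492\,\zeta$ for $\zeta\ge3$.

## A Proof of Theorem 1

Take $\zeta$ honest players. For each triple of them, add $m$ relays, each linked to the three players of the triple. Let $p_e=1/2$ for every link.

A relay connects no two players with probability $1/2$, so
$$\Pr[N=\zeta]=2^{-m\binom\zeta3}.$$

A bipartition of $H$ with sides of sizes $i$ and $\zeta-i$ splits $i(\zeta-i)(\zeta-2)/2\ge\binom{\zeta-1}2$ triples. A relay of a split triple joins the two sides with probability $\frac12\cdot\frac34=\frac38$. Hence
$$u\le2^\zeta\,(5/8)^{m\binom{\zeta-1}2},$$
which tends to $0$ as $m$ grows.

Since $\binom\zeta3=\frac\zeta3\binom{\zeta-1}2$, we get $\Pr[N=\zeta]\ge(2^{-\zeta}u)^{\gamma\zeta}$ with $\gamma=\frac{\ln2}{3\ln(8/5)}<0.4917$. For large $m$ this is at least $u^{0.492\zeta}$. ∎

## B Proof of Theorem 2

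*Part 1.* Certificates for conflicting chains have at least $n-2t>t$ signers in common, none of whom follows the protocol. So no such pair exists if at most $t$ players deviate. In that case every committed chain is eventually certified and accepted. After a fork, both certificates have been forwarded, so the common signers are eventually exposed.

Suppose that players $i$ and $j$ of one island first obtain certificates for conflicting chains $c_i$ and $c_j$ at times $\tau_i\le\tau_j$. Then $j$ holds the certificate of $c_i$ by time $\tau_i+\Delta<\tau_j+2\Delta$, and does not accept $c_j$. So no two chains accepted in one island conflict, and there are at most $N$ branches.

*Part 2.* For each island $I$, take a different payment of the same coin. Let $E_I$ be the execution in which the players of $H\setminus I$ crash at the start, all others follow the protocol with delay $\Delta$, and this payment is the only transaction. As $|H\setminus I|\le t$, the players of $I$ accept the payment in finite time.

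The coalition runs a separate copy of its members for each island $I$, behaving towards $I$ as in $E_I$. It holds all messages between islands, and sets GST after the last acceptance time. Until then each island $I$ has the same view as in $E_I$, so all $N$ payments are accepted. ∎

## C Proof of Theorem 3

### C.1 Notation and tools

Call a timely link *open*. Let $\omega$ be the set of open links, $P$ its law, and $w_e=1-p_e$. Replacing a link by $j$ parallel links, each isolated with probability $p_e^{1/j}$, does not change the law of the islands. We may therefore assume that $0<w_e\le1/2$.

For $\emptyset\ne A\subsetneq H$, let $D_A$ be the event that no open path joins $A$ to $H\setminus A$. It holds exactly when $A$ is a union of islands, so
$$\sum_A P(D_A)=z. \tag{1}$$
Let $C_A$ be the set of open links in the open components that meet $A$. Write $x\leftrightarrow A$ if the vertex $x$ lies in one of these components.

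**Fact** ([13, Theorems 1.5 and 2.1]). *Consider independent bond percolation, and disjoint vertex sets $A$ and $B$. Let $f$ and $g$ be bounded functions of $(C_A,C_B)$, each nondecreasing in $C_A$ and nonincreasing in $C_B$. Conditionally on there being no open path from $A$ to $B$, we have $\mathbb E[fg]\ge\mathbb E[f]\,\mathbb E[g]$.*

By continuity, link probabilities $0$ and $1$ are allowed, provided that the conditioning event has positive probability.

Let $d(r\|m)$ be the relative entropy between Bernoulli laws of means $r$ and $m$. With $v(y)=y(1-y)$ and $r\le m$,
$$d(r\|m)=\int_r^m\frac{y-r}{v(y)}\,dy=(m-r)^2\int_0^1\frac{\theta\,d\theta}{v(r+\theta(m-r))}.$$
Since $v$ increases on $[0,1/2]$, for $r\le w\le1/2$ we get
$$d(r\|w)\ge\frac{(w-r)^2}{2w(1-w)},\qquad\text{and}\qquad d(r\|m)\ge\tfrac14\,d(r\|w)\ \text{ if }\ \tfrac{r+w}2\le m\le w. \tag{2}$$

We also use the log-sum inequality, $\sum_i a_i\ln(a_i/b_i)\ge(\sum_i a_i)\ln(\sum_i a_i/\sum_i b_i)$.

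### C.2 The entropy inequality

We consider laws on pairs $(\omega,\Pi)$, where $\Pi$ is a partition of $H$, of the form
$$\nu(\omega,\Pi)\propto P(\omega)\,W(\omega,\Pi).$$
We need two weights $W$, each with its own constant $K$.

- **Case (a).** Fix $q>1$ and $\zeta\ge2$, and let $F(j)=q^j\,\mathbf 1\{j\ge\zeta\}$. Let $W=F(N)$ if $\Pi$ is the partition into islands, and $W=0$ otherwise. Set $K=3+\frac2{q-1}$.
- **Case (b).** Let $W=1$ if $\Pi$ has exactly three parts and no open path joins two of them, and $W=0$ otherwise. Set $K=\frac52$.

Let $\mathrm{KL}(\nu\|P)$ denote the relative entropy, with respect to $P$, of the law of $\omega$ under $\nu$.

**Lemma 1.** *In either case, suppose that $W$ is not identically zero, and let $M$ be the expected number of parts of $\Pi$ under $\nu$. Then*
$$M\ln(M/z)\le K\cdot\mathrm{KL}(\nu\|P).$$

*Proof.* Reveal links one at a time by a fixed rule. At each step, choose an unrevealed link $e=xy$ such that $y$ is joined to some honest player $a$ by revealed open links, possibly with $y=a$. Stop when no such link remains. The islands are then determined.

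For a history $\xi$ with $\nu(\xi)>0$, define
$$U(\xi)=\sum_A\nu(A\in\Pi\mid\xi)\,\ln\frac{\nu(A\in\Pi\mid\xi)}{P(D_A\mid\xi)}.$$
Terms of $\nu$-probability zero are omitted throughout. Under $\nu$, the event $A\in\Pi$ implies $D_A$, so $U$ is finite.

Initially $U\ge M\ln(M/z)$, by (1) and the log-sum inequality. At the end every denominator that appears is $1$, so $U\le0$.

Fix a history and its next link $e=xy$, with $a$ as above. Until the end of Step 4, $P$ and $\nu$ denote the laws conditioned on this history. Then $P$ is still a product law, and still $\nu\propto PW$. Let $\sigma\in\{0,1\}$ indicate that $e$ is open, and put
$$w=P(\sigma=1),\quad r=\nu(\sigma=1),\quad\delta=d(r\|w),\quad\pi_A=\nu(A\in\Pi).$$
Inside $\nu$, we abbreviate the event $A\in\Pi$ to $A$. We show that the expected decrease of $U$ under $\nu$ at this step is at most $K\delta$.

By Bayes' rule, this expected decrease equals $\sum_A L_A$, where
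$$L_A=\sum_\sigma\nu(A,\sigma)\,\ln\frac{\nu(\sigma)\,P(\sigma\mid D_A)}{P(\sigma)\,\nu(\sigma\mid A)}.$$

*Step 1: the part containing $a$.* Exactly one part contains $a$, so $\sum_{A\ni a}\nu(A,\sigma)=\nu(\sigma)$. Therefore
$$\sum_{A\ni a}L_A=\delta-\sum_{A\ni a}\pi_A\,d\big(\nu(\sigma=1\mid A)\,\big\|\,P(\sigma=1\mid D_A)\big)\le\delta. \tag{3}$$

*Step 2: the influence of $e$ on the other parts.* Let $a\notin A$ and $\pi_A>0$, and put $\eta_A=P(x\leftrightarrow A\mid D_A)$.

Let $E$ be the event that, in $\omega\setminus\{e\}$, the set $A$ is joined neither to $H\setminus A$ nor to $x$. It is independent of $\sigma$. Since $y$ is joined to $a\notin A$,
$$D_A\cap\{x\not\leftrightarrow A\}=E,\qquad D_A\cap\{\sigma=1\}=E\cap\{\sigma=1\}.$$
It follows that
$$P(\sigma=1\mid D_A)=w(1-\eta_A). \tag{4}$$

Next let $W_A(\omega)=\sum_{\Pi\ni A}W(\omega,\Pi)$, which vanishes outside $D_A$. On $D_A$, let $N'$ be the number of islands in $H\setminus A$. This is a nonincreasing function of $C_{H\setminus A}$. On $D_A$ we have
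$$W_A=\mathbf 1\{C_A\text{ connects all of }A\}\,F(1+N')\ \text{ in case (a)},\qquad W_A=2^{N'-1}-1\ \text{ in case (b)}.$$
In both cases $W_A$ is nondecreasing in $C_A$ and nonincreasing in $C_{H\setminus A}$. So is the indicator of $x\leftrightarrow A$. The Fact gives
$$\nu(x\leftrightarrow A\mid A)=\frac{\mathbb E_P[W_A\,\mathbf 1\{x\leftrightarrow A\}\mid D_A]}{\mathbb E_P[W_A\mid D_A]}\ge\eta_A .$$

Let $\rho$ be the $\nu$-probability that $x$ is joined to a part of $\Pi$ not containing $a$. The vertex $x$ is joined to at most one part. Multiplying by $\pi_A$ and summing therefore yields
$$\eta:=\sum_{A\not\ni a}\pi_A\eta_A\le\rho. \tag{5}$$

*Step 3: case (a).* Let $B$ be the event that, in $\omega\setminus\{e\}$, the vertex $x$ is joined to some honest player but not to $a$. Then $\rho=\nu(B,\sigma=0)$. Put $\rho'=\nu(B,\sigma=1)$.

On $B$, opening $e$ lowers $N$ by one. Since $F(j-1)\le F(j)/q$, this gives $(1-w)\rho'\le w\rho/q$. Outside $B$, the state of $e$ does not affect $N$, so $e$ is open with conditional probability $w$. Thus
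$$r=w(1-\rho-\rho')+\rho'\le w-w\rho\,(1-1/q). \tag{6}$$
In particular $r\le w$.

For $a\notin A$, the inequality $\ln X\le X-1$ and (4) give
$$L_A\le\pi_A\left[r(1-\eta_A)+(1-r)\Big(1+\frac{w\eta_A}{1-w}\Big)-1\right]=\pi_A\eta_A\,\frac{w-r}{1-w}.$$
Using (5), (6) and (2) in turn,
$$\sum_{A\not\ni a}L_A\le\rho\,\frac{w-r}{1-w}\le\frac q{q-1}\cdot\frac{(w-r)^2}{w(1-w)}\le\frac{2q}{q-1}\,\delta .$$
Adding (3) gives $\sum_AL_A\le K\delta$.

*Step 4: case (b).* Given $\Pi$, the law of $\omega$ is $P$ conditioned on the three parts being separated. Condition also on $\omega\setminus\{e\}$. Then $e$ must be closed if $x$ is joined in $\omega\setminus\{e\}$ to a part not containing $a$. Otherwise $e$ is open with probability $w$. Hence $r=w(1-\rho)$.

Exactly two parts avoid $a$. So $\sum_{A\not\ni a}\nu(A,\sigma)=2\nu(\sigma)$, and
$$Q(\sigma)=\tfrac12\sum_{A\not\ni a}\pi_A\,P(\sigma\mid D_A)$$
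is a probability law. By (4) and (5), $Q(1)=w(1-\eta/2)$ lies between $(r+w)/2$ and $w$.

Apply the log-sum inequality over $A$ for each value of $\sigma$, and then (2):
$$\sum_{A\not\ni a}L_A\le2\sum_\sigma\nu(\sigma)\ln\frac{Q(\sigma)}{P(\sigma)}=2\delta-2\,d\big(r\,\|\,Q(1)\big)\le\tfrac32\,\delta .$$
Adding (3) again gives $\sum_AL_A\le K\delta$.

*Step 5: summation.* Return to the unconditioned laws. By the chain rule, the $\nu$-expectation of the sum of $\delta$ over all steps is the relative entropy of the final history. That history is a function of $\omega$, so this is at most $\mathrm{KL}(\nu\|P)$. The expected total decrease of $U$ is at least $M\ln(M/z)$, and the lemma follows. ∎

**Lemma 2.** *Let $q>1$, $K=3+\frac2{q-1}$ and $\zeta\ge2$. If $q^Kz\le e\zeta$, then $\Pr[N\ge\zeta]\le(z/\zeta)^{\zeta/K}$.*

*Proof.* Assume that $\Pr[N\ge\zeta]>0$ and use case (a). Then $M=\mathbb E_\nu N\ge\zeta$ and
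$$\mathrm{KL}(\nu\|P)=M\ln q-\ln\mathbb E[F(N)].$$
Since $\mathbb E[F(N)]\ge q^\zeta\Pr[N\ge\zeta]$, Lemma 1 gives
$$\ln\Pr[N\ge\zeta]\le(M-\zeta)\ln q-\frac MK\ln\frac Mz .$$
The derivative of the right side in $M$ is $\ln q-\frac1K\ln(eM/z)$, which is nonpositive for $M\ge\zeta$. So the right side is at most its value at $M=\zeta$. ∎

### C.3 The three parts of the theorem

If $z=0$, then $N=1$ almost surely and there is nothing to prove. Assume $z>0$.

*Part 1.* The claim is trivial unless $\zeta/z>e^2$. The function
$$K\ln q=3\ln q+\frac{2\ln q}{q-1}$$
is continuous in $q$, tends to $2$ as $q\to1$, and is unbounded. So some $q>1$ satisfies $q^K=\zeta/z$, and Lemma 2 gives $\Pr[N\ge\zeta]\le q^{-\zeta}$. From $\ln q\le q-1$ we get $\ln(\zeta/z)\le3\ln q+2$, that is, $q^{-3}\le e^2z/\zeta$.

*Part 2.* We have
$$z=\sum_{j\ge2}2^{j-1}\Pr[N\ge j]. \tag{7}$$
The terms with $j\le5$ sum to at most $30u$.

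Suppose first that $z\le0.04$. For $j\ge6$, Lemma 2 applies with $q=5$ and $K=7/2$, because $5^{7/2}\cdot0.04<12<6e$. So the $j$th term of (7) is at most $2^{j-1}(z/j)^{2j/7}$.

Evaluate these bounds at $z=0.04$. The one for $j=6$ is below $0.006$. For $j\ge7$ they are at most $\frac12(2\cdot175^{-2/7})^j$, a geometric sequence with first term below $0.0021$ and ratio below $0.46$. Their total over $j\ge6$ is thus below $0.01=z/4$. All exponents $2j/7$ exceed $1$, so the total is at most $z/4$ for smaller $z$ too. We have shown that, on every network,
$$z\le0.04\quad\Longrightarrow\quad z\le40u. \tag{8}$$

To remove the premise, replace each $p_e$ of the original network by $\lambda p_e$, for $\lambda\in(0,1]$. Then $z(\lambda)$ is continuous, and $u(\lambda)\le u<10^{-3}$ by monotonicity. Since $u<1$, the honest players are connected when all links are open, so $z(\lambda)\to0$ as $\lambda\to0$. By (8), $z(\lambda)$ never equals $0.04$. Hence $z=z(1)<0.04$, and (8) gives $z\le40u$. The tail bound follows from Part 1, as $40e^2<300$.

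*Part 3.* Let $S$ be the number of ways to group the islands into three nonempty parts. Then $S=0$ if $N<3$, $S=1$ if $N=3$, and $1\le S\le3^N$ if $N>3$. So $T=\mathbb E[S]\ge\Pr[N\ge3]$. We show that $T=O(u^{6/5})$, and may assume that $T\ge u^{4/3}$.

In case (b), $\omega$ has density $S/T$ with respect to $P$. By Jensen's inequality,
$$\mathrm{KL}(\nu\|P)=\mathbb E_\nu\ln(S/T)\le\ln\big(\mathbb E[S^2]/T^2\big).$$
Lemma 1, with $M=3$ and $K=5/2$, then gives
$$T^2\le(z/3)^{6/5}\,\mathbb E[S^2].$$
By Part 2,
$$\mathbb E[S^2]\le T+\sum_{j\ge4}9^j(300u/j)^{j/3}=T+O(u^{4/3})=O(T).$$
The constant is absolute, because $u<10^{-3}$ and $j^{-j/3}$ decays faster than any exponential. Hence $T=O(z^{6/5})=O(u^{6/5})$.

Finally, (7) and Part 2 give $z/2=u+2\Pr[N\ge3]+O(u^{4/3})=u+O(u^{6/5})$. ∎

## D Proofs of Theorems 4–5

*Theorem 4.* By Theorem 2, the gain is at most $(2^{N-1}-1)\ell$, whose expectation is $z\ell/2$. Parts 2 and 3 of Theorem 3 give the two upper bounds. If $|H|=t+1$, the attack of Theorem 2, run once the islands are known, gains at least $\ell$ whenever $N\ge2$. ∎

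*Theorem 5.* By Theorem 2, a gain above $s$ requires $N-1>s/\ell$ without reinvestment, and $2^{N-1}-1>s/\ell$ with it. Each condition is equivalent to $N\ge j$ for the corresponding $j$. Part 2 of Theorem 3 bounds the probability of this event. ∎
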